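# Energy collapse as self-annealing in a stochastic gradient algorithm with energy and momentum

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study AGEM, the gradient algorithm with energy and momentum of Liu and Tian, when $F=\sqrt{f+c}$ is weakly convex, possibly nonsmooth, and accessed through bounded unbiased subgradient estimates. Noise can drive the energy variable to zero at every step size. The known error bounds divide by the energy and then give no information. We show that this collapse anneals the iterates when the momentum $\beta$ is close to $1$.

For every fixed base step size and confidence level, the asymptotic optimality gap is $O((1-\beta)^\omega)$ as $\beta\to1$. Here $\omega=1/8$ for coercive convex $f$, $\omega=\mu/(3L+\mu)$ for $L$-smooth $f$ with Polyak–Łojasiewicz constant $\mu$, and $\omega=1/4$ for convex quadratics. The exponent $1/4$ is exact in the worst case. Without such structure, the best iterate is approximately stationary, with an error that vanishes logarithmically as $\beta\to1$. For smooth $F$ and persistent noise, constant parameters depending only on the horizon $T$ give, up to logarithms, the last-iterate rates $T^{-1/2}$ in the coercive convex case and $T^{-1}$ in the Polyak–Łojasiewicz case.

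## 1. Introduction

The subject of this paper is the problem
$$\min_{\theta\in\mathbb R^n}f(\theta),\tag{1.1}$$
where $f$ is bounded below, need not be convex or differentiable, and is observed through noisy gradients. Fix $c$ with $\inf f+c>0$ and put $F=\sqrt{f+c}$. The AGEM algorithm of Liu and Tian [10] starts from $\theta_0$, $r_0=F(\theta_0)$, $v_{-1}=0$, and iterates
$$v_k=\beta v_{k-1}+(1-\beta)g_k,\qquad r_{k+1}=\frac{r_k}{1+2\eta|v_k|^2},\qquad \theta_{k+1}=\theta_k-2\eta r_{k+1}v_k.\tag{1.2}$$
In [10] one has $g_k=\nabla F(\theta_k)$; here $g_k$ is a random estimate. The case $\beta=0$ is the AEGD method [8].

The appeal of these methods is that the energy $r_k$ decreases and $\sum_k|\theta_{k+1}-\theta_k|^2\le\eta r_0^2$, whatever the base step size $\eta$. Their convergence theory is much more restrictive. The theorem for (1.2) in [10] takes $\eta$ small and proves that $r_k$ stays away from zero. The bounds for general $\eta$ in [8] have $kr_k$ in the denominator.

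Liu and Tian identify a rapidly decaying energy as a main obstacle to understanding these methods, and they close [10] by asking how AGEM behaves in the stochastic setting. The two questions are linked. Under simple additive noise the energy decays geometrically for all $\eta$ and $\beta$ (Proposition 2.3), so a long-time theory cannot rest on a lower bound for it.

We show that no such bound is needed when $\beta$ is close to $1$. In that regime a small energy certifies a small error. The reason can be seen formally. Let $K\approx\eta r|v|^2/(1-\beta)$ be the kinetic energy and $E=F(\theta)-\inf F+K$ the mechanical energy. In the slow time $(1-\beta)k$,
$$r'=-2K,\qquad E'\le-2K-\frac{2K^2}{r}+O(r),$$
where $O(r)$ is the heating caused by noise and nonsmoothness. The term $K^2/r$ is the quartic term in the dissipation law of [10], where only its sign is used. It dominates when $r$ is small. If $K\ge aE$ on average, it forces $E$ to fall like $r^a$. We prove this for the discrete, noisy iteration, until $r$ reaches a power of $1-\beta$, and we prove that the accuracy then attained is never lost.

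**Contributions.** We assume throughout that $F$ is weakly convex and that $g_k$ is a bounded unbiased estimate of a subgradient of $F$. The upper bounds hold with any prescribed probability less than one.

1. Under a structural condition that covers coercive convex functions and smooth Polyak–Łojasiewicz (PL) functions, we prove for **every** $\eta>0$, and all $\beta$ close enough to $1$, that
$$f(\theta_k)-f^*\le C\big(r_k^a+(1-\beta)^\omega\big)\ \text{ for all }k,\qquad \limsup_{k\to\infty}f(\theta_k)-f^*\le C(1-\beta)^\omega.$$
The exponents are explicit and independent of $\eta$. The constant and the admissible range of $\beta$ depend on $\eta$ but not on the dimension (Theorem 4.1).
2. Without the structural condition, and again for every $\eta$, some iterate is stationary up to an error $O(|\log(1-\beta)|^{-1/4})$ (Theorem 4.3).
3. For convex quadratics $\omega=1/4$. For every $\eta$, a suitable history-dependent noise attains this exponent (Theorem 5.1).
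4. If the structural condition holds, $F$ is smooth and the noise is persistent, then constant parameters depending only on $T$ give last-iterate rates that adapt to the growth of $f$ (Corollary 6.2). For general weakly convex $F$, tuned parameters give the usual rate $T^{-1/2}$ for the squared stationarity measure (Theorem 6.3).

The first result needs both energy and momentum; see Section 2.2.

### 1.1. Related works

**Energy-adaptive methods.** Stochastic versions of AEGD, with and without momentum, are analyzed in [8, 9, 11]. The guarantees there depend on the energy or on a lower bound for it. Related auxiliary-variable optimizers with momentum are developed in [15]. We know of no earlier error bound for (1.2) that remains informative when $r_k\to0$ geometrically.

**Optimization with momentum.** Applying weak convexity at the new iterate, as in Lemma 3.1, follows Mai and Johansson [12]. The stationarity measure is that of Davis and Drusvyatskiy [2]. The nearly conservative regime of momentum methods is studied in [13], and nonlinear damping in [4, 5]. The virial identity is classical in mechanics. Our structural condition extends the flatness condition used by Aujol, Dossal and Rondepierre [1], whose rates contain the same ratio $\kappa/(2+\kappa)$. For the Muon method, Lai, Lin and Zhang [6] show that fixed momentum can fail on nonsmooth problems, while momentum tending to one succeeds when combined with vanishing step sizes.

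**Step size decay.** AdaGrad-Norm converges for every base step size on smooth stochastic problems with bounded gradients [14]. Its effective steps decay only polynomially and have infinite sum, whereas those of (1.2) can be summable. Prescribed geometric schedules are known to adapt to the problem [3, 7]. Corollary 6.2 shows that AGEM obtains a comparable adaptivity without a schedule.

Section 2 gives the setting and Section 3 the basic estimates. Section 4 treats arbitrary step sizes, Section 5 the sharpness of the exponent, and Section 6 small step sizes. Section 7 discusses the limits of the results.

## 2. The stochastic AGEM algorithm

Write $f^*=\inf f$ and $F^*=\sqrt{f^*+c}>0$. The point $\theta_0$ is deterministic.

**Assumption 2.1.** There are $\rho,G>0$ such that:

1. $F+\frac\rho2|\cdot|^2$ is convex. We write $z\in\partial F(\theta)$ if $F(y)\ge F(\theta)+\langle z,y-\theta\rangle-\frac\rho2|y-\theta|^2$ for all $y$.
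2. For some filtration $(\mathcal F_k)$, the vector $g_k$ is $\mathcal F_{k+1}$-measurable, $|g_k|\le G$, and $\bar g_k:=\mathbb E[g_k\mid\mathcal F_k]\in\partial F(\theta_k)$.

We put $\partial f=2F\,\partial F$, which is the usual subdifferential for convex $f$ and the gradient for smooth $f$. Exact subgradients are allowed.

If $f$ is convex and $F$ is $G$-Lipschitz, then (1) holds with $\rho=G^2/F^*$. If $f$ is $L$-smooth, then $|\nabla F|^2\le L/2$ and $\nabla F$ is $(L/F^*)$-Lipschitz. In both cases one may take $g_k=\hat g_k/(2F(\theta_k))$, where $\hat g_k$ estimates a subgradient of $f$ with bounded, mean-zero error.

The mini-batch choice $g_k=\nabla\sqrt{f_{\zeta_k}+c}\,(\theta_k)$, with independent samples, nonnegative $L$-smooth losses $f_\zeta$ and $c>0$, also satisfies the assumption. In that case $F=\mathbb E\sqrt{f_\zeta+c}$, so the objective being minimized is $F^2-c$ and not $\mathbb Ef_\zeta$.

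Throughout, we use the notation
$$\gamma=1-\beta,\quad \ell=\log\frac1\gamma,\quad q=1+2\eta G^2,\quad \xi_k=g_k-\bar g_k,\quad \Delta_k=\theta_{k+1}-\theta_k,\quad d_k=r_k-r_{k+1},$$
with $\theta_{-1}=\theta_0$ and $r_{-1}=r_0$. The variables $\theta_k,r_k,v_{k-1}$ are $\mathcal F_k$-measurable, and $|v_k|\le G$. From (1.2),
$$r_k\le qr_{k+1},\qquad d_k=2\eta r_{k+1}|v_k|^2=|v_k||\Delta_k|,\qquad |\Delta_k|^2=2\eta r_{k+1}d_k\le\eta(r_k^2-r_{k+1}^2).\tag{2.1}$$

### 2.1. A structural condition

**Definition 2.2.** Let $\kappa\in(0,2]$ and $\nu\in[0,1]$. We say that $f$ satisfies $V(\kappa,\nu)$ if there are a $1$-Lipschitz map $X:\mathbb R^n\to\mathbb R^n$ and a nondecreasing function $D$ such that, for all $\theta$ and $z\in\partial f(\theta)$,
$$\langle z,X(\theta)\rangle\ge\kappa\,(f(\theta)-f^*),\qquad |X(\theta)|\le D\big(f(\theta)-f^*\big)\cdot(f(\theta)-f^*)^\nu.\tag{2.2}$$
The associated exponents are
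$$a=\frac{\kappa}{2+\kappa}\le\frac12,\qquad \omega=\frac{a}{3-a-2a\nu}=\frac{\kappa}{6+2\kappa(1-\nu)}\le\frac13.\tag{2.3}$$

The main examples follow. In the convex cases, $\pi$ is the projection onto the set of minimizers.

| Objective | $X(\theta)$ | $\kappa$ | $\nu$ | $\omega$ |
|---|---|---|---|---|
| convex and coercive | $\theta-\pi(\theta)$ | $1$ | $0$ | $1/8$ |
| convex with quadratic growth | $\theta-\pi(\theta)$ | $1$ | $1/2$ | $1/7$ |
| convex with sharp minima | $\theta-\pi(\theta)$ | $1$ | $1$ | $1/6$ |
| convex quadratic | $\theta-\pi(\theta)$ | $2$ | $1/2$ | $1/4$ |
| $L$-smooth, $\frac12\lvert\nabla f\rvert^2\ge\mu(f-f^*)$ | $\nabla f(\theta)/L$ | $2\mu/L$ | $1/2$ | $\mu/(3L+\mu)$ |

By *the data* we mean $G,\rho,r_0,F^*$, together with $\kappa,\nu,D$ when (2.2) is assumed.

### 2.2. Neither energy nor momentum is enough alone

**Proposition 2.3.** Let $n=2$, and let $\xi_k$ be independent of $\mathcal F_k$ and uniform on the disc of radius $\sigma$ about $0$. For all $\eta>0$ and $\beta\in[0,1)$, the sequence $\mathbb Er_k$ decays geometrically, and
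$$\mathbb E\sum_{k\ge0}|\Delta_k|\le\frac{2r_0}{\gamma\sigma}.$$

*Proof.* Given $\mathcal F_k$, the vector $v_k$ is uniform on a disc of radius $\gamma\sigma$. Hence $|v_k|\ge\gamma\sigma/2$ with conditional probability at least $3/4$, which gives the first claim.

Also $\mathbb E[|v_k|^{-1}\mid\mathcal F_k]\le2/(\gamma\sigma)$. By (2.1), $|\Delta_k|=d_k/|v_k|$, and given $\mathcal F_k$ the variable $d_k$ is an increasing function of $|v_k|$. Chebyshev's association inequality gives $\mathbb E[|\Delta_k|\mid\mathcal F_k]\le2\,\mathbb E[d_k\mid\mathcal F_k]/(\gamma\sigma)$. Now sum over $k$. ∎

For example, take $f=|\theta|^2$, $c=1$, $|\theta_0|=1$ and $\sigma\ge12/\gamma$. With probability at least $1/2$ the iterates never get halfway to the minimizer, whatever $\eta$ is. So no fixed momentum works for all noise levels.

Conversely, suppose the energy is removed. On $f=\theta^2/2$, with independent additive noise of variance $\sigma^2$, the method becomes $v_k=\beta v_{k-1}+\gamma(\theta_k+\xi_k)$, $\theta_{k+1}=\theta_k-\eta v_k$. When this linear recursion is stable, its stationary variance is
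$$\frac{(1+\beta)\eta\sigma^2}{2(1+\beta)-\eta\gamma}\ge\frac{\eta\sigma^2}{2}.$$
Letting $\beta\to1$ does not remove this error.

## 3. Solution properties of the stochastic AGEM algorithm

From now on Assumption 2.1 holds and $\gamma\le1/10$, so that $\beta\ge1/2$, $\ell\ge1$ and $\gamma\ell\le1/4$. In this section, $C$ depends only on the data and on an upper bound for $\eta$. For $k\ge-1$ define
$$P_k=F(\theta_k)-F^*,\qquad K_k=\frac{\eta r_{k+1}|v_k|^2}{\beta\gamma}=\frac{d_k}{2\beta\gamma},\qquad E_k=P_k+K_k.\tag{3.1}$$
Thus $\gamma K_k\le d_k\le2\gamma K_k$. The quantity $E_k$ is a staggered form of the Lyapunov function in [10].

### 3.1. Energy estimates

**Lemma 3.1.** For $k\ge0$ and $j\ge-1$,
$$E_k-E_{k-1}\le-d_{k-1}-\frac{d_kK_k}{r_{k+1}}+2\eta\gamma G^2r_k+\rho\eta r_kd_{k-1}-\langle\xi_k,\Delta_{k-1}\rangle,\tag{3.2}$$
$$E_k\le E_{k-1}+C\sqrt\gamma\,(E_{k-1}+r_k),\tag{3.3}$$
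$$\sum_{k>j}r_k|g_k|^2\le\frac{2qr_j}{\eta\gamma^2}.\tag{3.4}$$
If $\nabla F$ is $\rho$-Lipschitz, then for $j\ge0$ also
$$\gamma\sum_{k=0}^j|g_k|^2\le\frac{E_j}{\eta r_{j+1}}+2\sum_{k<j}|v_k|^2+\rho r_0-2\beta\sum_{k=0}^j\langle\xi_k,v_{k-1}\rangle.\tag{3.5}$$

*Proof.* Start from
$$|v_k|^2=\beta^2|v_{k-1}|^2+2\beta\gamma\langle g_k,v_{k-1}\rangle+\gamma^2|g_k|^2.\tag{3.6}$$
Multiplication by $\eta r_k/(\beta\gamma)$ gives
$$K_k+\frac{d_kK_k}{r_{k+1}}=\beta^2K_{k-1}-\langle g_k,\Delta_{k-1}\rangle+\frac{\eta\gamma}{\beta}r_k|g_k|^2.$$
Weak convexity at $\theta_k$ and (2.1) give $P_k-P_{k-1}\le\langle\bar g_k,\Delta_{k-1}\rangle+\rho\eta r_kd_{k-1}$. Adding, and using $(1-\beta^2)K_{k-1}\ge d_{k-1}$, proves (3.2).

Inequality (3.3) follows from (3.2), because $|\xi_k|\le2G$, $d_{k-1}\le2\gamma E_{k-1}$ and $|\Delta_{k-1}|\le2\sqrt{\eta\gamma r_kE_{k-1}}$.

For (3.4), note that $\gamma^2|g_k|^2\le2|v_k|^2+2|v_{k-1}|^2$. Hence $\eta\gamma^2r_k|g_k|^2\le qd_k+d_{k-1}$, and we sum.

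Finally, if $\nabla F$ is $\rho$-Lipschitz, then
$$-2\langle\bar g_k,v_{k-1}\rangle=\frac{\langle\bar g_k,\Delta_{k-1}\rangle}{\eta r_k}\le\frac{P_k-P_{k-1}}{\eta r_k}+\rho d_{k-1}.$$
Since $P_k\ge0$ and $1/r_k$ is nondecreasing, $\sum_{k=0}^j(P_k-P_{k-1})/r_k\le P_j/r_j$. Summing (3.6) and dividing by $\gamma$ gives (3.5). ∎

To control the noise over an infinite horizon, we need an exponential martingale bound that holds on all time windows at once.

**Lemma 3.2.** Let $Z_k$ be $\mathcal F_k$-measurable, with $G|Z_k|\le1/2$ and $\mathbb E\sum_k|Z_k|^2|g_k|^2\le N$, where $N\ge1$. Let $p\in(0,1)$. With probability at least $1-p$,
$$\sum_{k=i}^j\langle\xi_k,Z_k\rangle\le G^2\sum_{k=i}^j|Z_k|^2+2\log\frac{4N}p\qquad\text{for all }0\le i\le j.$$

*Proof.* Put $y_k=\langle\xi_k,Z_k\rangle$ and $w_k=\mathbb E[y_k^2\mid\mathcal F_k]$. Then $|y_k|\le1$, $w_k\le G^2|Z_k|^2$ and $\mathbb E\sum_kw_k\le N$. Define $S_{-1}=0$ and $S_k=(S_{k-1}+y_k-w_k)^+$. Then $S_j\ge\sum_{k=i}^j(y_k-w_k)$ for every $i\le j$.

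Since $e^y\le1+y+y^2$ for $|y|\le1$, we have $\mathbb E[e^{y_k-w_k}\mid\mathcal F_k]\le1$. By Jensen's inequality, $\mathbb E[e^{(y_k-w_k)/2}\mid\mathcal F_k]\ge1-w_k/2$. The function $\varphi(x)=(e^{x/2}-1)^2$ satisfies $\varphi(x^+)\le\varphi(x)$, so
$$\mathbb E[\varphi(S_k)\mid\mathcal F_k]\le\varphi(S_{k-1})+e^{S_{k-1}/2}w_k.$$
Stop when $S_k$ first reaches $x=2\log(4N/p)$. This gives $\varphi(x)\,\mathbb P(\sup_kS_k>x)\le e^{x/2}N$. The claim follows because $\varphi(x)\ge e^x/4$. ∎

### 3.2. Virial estimates

Fix a cutoff $\delta\in(0,r_0]$ and put
$$\bar r_k=\max\{r_k,\delta\},\qquad u_k=r_k/\bar r_k.$$
The weights $u_k\in(0,1]$ are nonincreasing and satisfy $u_k\le qu_{k+1}$.

A *level* is a number $R\in\{\delta,2\delta,4\delta,\dots\}$ with $R\le r_0$. *Stage $R$* is the interval of indices $k\ge0$ with $R\le\bar r_k<2R$. For an integer interval $I=[i,j]$ contained in stage $R$, put
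$$s(I)=\gamma\sum_{k\in I}u_k.$$
As long as $r_k\ge\delta$, this is the duration of $I$ in slow time. Note that $\sum_Id_k\le2R$ and $\gamma\sum_Ir_k\le2Rs(I)$.

We assume that $\eta,\delta\ge\gamma^{m_0}$ for a fixed exponent $m_0$, on which constants may depend. There are then at most $C\ell$ levels.

**Lemma 3.3.** Let $X$ be $1$-Lipschitz, write $X_k=X(\theta_k)$, and fix numbers $B_R,D_R>0$ for each level. With probability at least $1-\gamma$, the following holds. Whenever $I=[i,j]$ lies in stage $R$, and $K_k\le B_R$ and $|X_k|\le D_R$ for $i-1\le k\le j$, we have
$$\gamma\sum_Iu_k\langle\bar g_k,X_k\rangle\le\sum_Iu_kd_k+C\big(1+s(I)\big)e_R,\tag{3.7}$$
where
$$e_R=\sqrt\gamma\,D_R\Big(\sqrt{(1+B_R/R)/\eta}+\sqrt\ell\Big)+\gamma B_R.$$

*Proof.* Put $W_k=\langle v_k,X_k\rangle-d_k$. The Lipschitz property and (2.1) give $\langle v_{k-1},X_k\rangle\ge W_{k-1}$. Taking the inner product of the update for $v_k$ with $X_k$, we obtain
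$$\gamma\langle\bar g_k,X_k\rangle\le d_k+W_k-\beta W_{k-1}-\gamma\langle\xi_k,X_k\rangle.\tag{3.8}$$
Multiply by $u_k$ and sum over $I$. The terms containing $W$ add up to
$$u_jW_j-\beta u_iW_{i-1}+\sum_{k=i}^{j-1}(u_k-u_{k+1})W_k+\gamma\sum_{k=i}^{j-1}u_{k+1}W_k.\tag{3.9}$$
We have $W_k\le D_R|v_k|$ and $-W_{i-1}\le D_R|v_{i-1}|+2\gamma B_R$. For $i-1\le k\le j$,
$$u_{k+1}|v_k|^2=\frac{d_k}{2\eta\bar r_{k+1}}\le\frac{qd_k}{2\eta R}\le\frac{q\gamma B_R}{\eta R}.$$
Hence the two boundary terms in (3.9) are at most $Ce_R$. So is the first sum, because
$$\frac{u_k-u_{k+1}}{\sqrt{u_{k+1}}}\le(1+\sqrt q)\big(\sqrt{u_k}-\sqrt{u_{k+1}}\big).$$
By Cauchy–Schwarz, the last term of (3.9) is at most $D_R\sqrt{s(I)}\sqrt{q\gamma/\eta}$.

It remains to bound the noise. For each level, apply Lemma 3.2 to
$$Z_k=-\frac{\sqrt{\gamma\ell}}{GD_R}\,u_kX_k\,\mathbf 1\{|X_k|\le D_R\}.$$
Here $G|Z_k|\le1/2$ and $|Z_k|^2\le r_k/(G^2\delta)$. By (3.4) we may take $N=C\gamma^{-2-2m_0}$. Take $p$ equal to $\gamma$ divided by the number of levels, so that $\log(4N/p)\le C\ell$. On the intersection of the resulting events,
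$$-\gamma\sum_Iu_k\langle\xi_k,X_k\rangle\le GD_R\sqrt{\gamma\ell}\,\big(s(I)+C\big).$$
This proves (3.7). ∎

Next define
$$H(E)=E(2F^*+E),\qquad h(E)=\frac{H(E)}{2(F^*+E)}.$$
Then $H(P_k)=f(\theta_k)-f^*$, $\;E/2\le h(E)\le E$, and $0<h'\le1$. Moreover, $\log H$ is concave with derivative $1/h$.

**Lemma 3.4.** Let $f$ satisfy $V(\kappa,\nu)$, and fix $b\in(0,1]$ and $\Lambda\ge1$. Put
$$\epsilon_R=\sqrt{\gamma/\eta}\;R^{-(3-b-2b\nu)/2}+\sqrt{\gamma\ell}\;R^{b\nu-1}.$$
There is a constant $C_\Lambda$, independent of $\gamma$ and $\delta$, such that the following holds with probability at least $1-\gamma$. If $I=[i,j]$ lies in stage $R$ and $E_k\le\Lambda\bar r_k^{\,b}$ for $i-1\le k\le j$, then
$$\gamma\sum_Iu_k\big(a\,h(E_{k-1})-K_k\big)\le C_\Lambda\big(1+s(I)\big)R\epsilon_R.\tag{3.10}$$
If in addition $C_\Lambda\epsilon_R\le a/8$ and $E_{k-1}\ge\underline E\ge R/2$ for all $k\in I$, then
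$$s(I)\le\frac{12R}{a\underline E}.\tag{3.11}$$

*Proof.* On $[i-1,j]$ we have $\bar r_k\le2qR$. By (2.2), Lemma 3.3 applies with $B_R=C_\Lambda R^b$ and $D_R=C_\Lambda R^{b\nu}$. Since $R\le r_0$, we get $e_R\le C_\Lambda R\epsilon_R$ after enlarging the constant. Also,
$$\langle\bar g_k,X_k\rangle\ge\kappa h(P_k)\ge\kappa\big(h(E_k)-K_k\big),\qquad d_k\le2\gamma K_k.$$
Inserting these in (3.7) gives (3.10) with $h(E_k)$ in place of $h(E_{k-1})$. Because $u_k$ is nonincreasing, shifting the index costs at most $\gamma h(E_{i-1})\le C_\Lambda R\epsilon_R$.

Under the additional hypotheses, (3.10) and $\gamma\sum_IK_k\le2R$ give
$$\tfrac a2\,\underline E\,s(I)\le2R+R+\tfrac a4\,\underline E\,s(I),$$
which is (3.11). ∎

## 4. Dynamic behavior for arbitrary step sizes

### 4.1. Convex and PL objectives

**Theorem 4.1.** Let Assumption 2.1 and $V(\kappa,\nu)$ hold. For every $\eta>0$ and $p\in(0,1)$ there are $C,\gamma_0>0$, depending only on $\eta$, $p$ and the data, with the following property. If $\gamma=1-\beta\le\gamma_0$, then with probability at least $1-p$:

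1. $f(\theta_k)-f^*\le C(r_k^a+\gamma^\omega)$ for all $k\ge0$.
2. $\limsup_{k\to\infty}f(\theta_k)-f^*\le C\gamma^\omega$.
3. $\displaystyle\frac1T\sum_{k=0}^{T-1}\big(f(\theta_k)-f^*\big)\le C\Big(\frac1{\gamma T}+\gamma^\omega\Big)$ for all $T\ge1$.

*Proof.* Put $\lambda=3-a-2a\nu\ge3/2$ and $\delta=(A\gamma)^{1/\lambda}$, so that $\delta^a=(A\gamma)^\omega$. We choose a large constant $M\ge\max\{1,r_0^{1-a}\}$ first, then a large $A\ge1$, and finally a small $\gamma_0$. We shall prove that
$$E_k\le\Lambda_0\bar r_k^{\,a}\quad\text{for all }k,\qquad\text{where }\Lambda_0=6q^2M\Big(1+\frac{Mr_0^a}{F^*}\Big).\tag{4.1}$$

**Step 1: The good event.** Call an index $k$ *hot* if $E_k>M\bar r_k^{\,a}$. The index $-1$ is not hot. If $k-1$ is hot, then $h(E_{k-1})\ge Mr_k^a/2$. Consider the martingale
$$Y_t=\sum_{k=0}^t\mathbf 1\{k-1\text{ is hot}\}\,\frac{\langle\xi_k,\Delta_{k-1}\rangle}{h(E_{k-1})}.$$
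By (2.1), its total conditional variance is at most
$$\frac{8\eta G^2}{M^2}\sum_kr_k^{1-2a}d_{k-1}\le\frac{8\eta G^2r_0^{2-2a}}{M^2}.$$
For large $M$, Doob's inequality gives $\sup_t|Y_t|\le1/8$ with probability at least $1-p/2$. Intersect this event with the event of Lemma 3.4 for $b=a$ and $\Lambda=2q\Lambda_0$. For $\gamma\le p/2$, the intersection $\Omega$ has probability at least $1-p$. We work on $\Omega$.

Both powers of $R$ in $\epsilon_R$ have exponent at most $-1/2$. Hence
$$\sum_R\epsilon_R\le4\epsilon_\delta=\frac4{\sqrt A}\Big(\frac1{\sqrt\eta}+\sqrt\ell\,\delta^{(1-a)/2}\Big).$$
By choosing $A$ and then $\gamma_0$, we can therefore arrange that
$$q\Big(1+\frac{12}a\Big)C_\Lambda\sum_R\epsilon_R\le\frac12.\tag{4.2}$$
In particular, $C_\Lambda\epsilon_R\le a/8$ at every level.

**Step 2: Reduction to a run of hot indices.** For small $\gamma$, (3.3) and $r_k\le M\bar r_{k-1}^{\,a}$ show that, for any $M'\ge M$,
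$$E_{k-1}\le M'\bar r_{k-1}^{\,a}\quad\Longrightarrow\quad E_k\le2M'\bar r_{k-1}^{\,a}.\tag{4.3}$$
Suppose that (4.1) holds for all $k<t$. Then $E_t\le\Lambda\bar r_t^{\,a}$, so Lemma 3.4 applies up to index $t$. If $t-1$ is not hot, (4.3) already gives (4.1) at $t$.

Otherwise, let $[m,t-1]$ be the longest run of hot indices ending at $t-1$. Then $m\ge0$, and (4.3) gives $E_m\le2M\bar r_{m-1}^{\,a}$. We may assume $E_t>0$. By concavity,
$$\log\frac{H(E_t)}{H(E_m)}\le\sum_{k=m+1}^t\frac{E_k-E_{k-1}}{h(E_{k-1})}.\tag{4.4}$$
We estimate this sum using (3.2).

**Step 3: Heating.** Let $I_R$ be the part of $[m+1,t]$ in stage $R$. On $I_R$ we have $E_{k-1}\ge MR^a\ge R$, so (3.11) gives
$$s(I_R)\le\frac{12R^{1-a}}{aM}\le\frac{12}a.$$
It follows that
$$\sum_{k=m+1}^t\frac{2\eta\gamma G^2r_k+\rho\eta r_kd_{k-1}}{h(E_{k-1})}\le\frac{96\eta G^2}{aM^2}\sum_RR^{2-2a}+\frac{2\rho\eta r_0^{2-a}}M.$$
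The geometric sum is at most $2r_0^{2-2a}$. So the right side is at most $1/4$ for large $M$, independently of $A$ and $\gamma$. The noise terms contribute $Y_m-Y_t\le1/4$.

**Step 4: Cooling.** Write $h_k=h(E_{k-1})$. Since $K_k^2/h_k\ge2aK_k-a^2h_k$,
$$\frac{d_kK_k}{r_{k+1}h_k}\ge a\,\frac{d_k}{r_{k+1}}-2a\beta\,\frac{\gamma(ah_k-K_k)}{r_{k+1}}.\tag{4.5}$$
We use (4.5) for the indices with $r_k>\delta$, where $u_k=1$. For the other indices we use only that the left side is nonnegative.

As $d_k/r_{k+1}\ge\log(r_k/r_{k+1})$, the first terms on the right of (4.5) sum to at least $a\log(\bar r_{m+1}/\bar r_{t+1})$.

For the second terms, consider one stage $R$ at a time. The weights $1/r_{k+1}$ are nondecreasing and at most $q/R$. By (3.10), every tail sum of $\gamma(ah_k-K_k)$ is at most $C_\Lambda(1+12/a)R\epsilon_R$. Abel summation, $2a\beta\le1$ and (4.2) show that the total amount subtracted, over all stages, is at most $1/2$.

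Combining these estimates in (4.4), we obtain
$$H(E_t)\le e\,H(E_m)\Big(\frac{\bar r_{t+1}}{\bar r_{m+1}}\Big)^a.$$
Now $2F^*E_t\le H(E_t)$, while
$$\frac{H(E_m)}{2F^*}\le2q^2M\,\bar r_{m+1}^{\,a}\Big(1+\frac{Mr_0^a}{F^*}\Big).$$
Since $2e<6$, this proves (4.1) at $t$. By induction it holds for all $k$.

**Step 5: The three conclusions.** By (4.1), $f(\theta_k)-f^*\le H(E_k)\le CE_k$, and (1) follows. If $r_k\to0$, then (1) implies (2).

By (3.4), $\sum_kr_k|\bar g_k|^2$ has finite expectation. So $\bar g_k\to0$ almost surely on the event $\lim r_k>0$. As $F(\theta_k)$ and $X_k$ are bounded, (2.2) then gives $f(\theta_k)\to f^*$. This proves (2).

For (3), the indices with $r_{k+1}\le\delta$ satisfy $E_k\le C\gamma^\omega$. For the others, apply (3.10) to the indices $k\in[1,T]$ with $r_k>\delta$, and sum over the stages. At every level,
$$R\epsilon_R\le\sqrt{\gamma/\eta}\,R^{1-\lambda/2}+C\sqrt{\gamma\ell}\le C\big(\delta+\sqrt{\gamma\ell}\big)\le C\gamma^\omega.$$
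Since also $\epsilon_R\le C$ and $\sum_RR\le2r_0$, we get $\gamma\sum_{k<T}E_k\le C+C\gamma^{1+\omega}T$. This proves (3). ∎

**Remark 4.2.** Part (1) reverses the role that the energy plays in earlier estimates: the bound improves as $r_k$ decreases. Under the noise of Proposition 2.3, the iterates converge after a path of finite length. Part (2) then says that the point where they stop is nearly optimal.

### 4.2. General non-convex objectives

Let $\hat\theta=\arg\min_y\{F(y)+\rho|y-\theta|^2\}$ and $\mathcal G(\theta)=2\rho(\theta-\hat\theta)$. Then $\mathcal G(\theta)\in\partial F(\hat\theta)$, so a small $|\mathcal G(\theta)|$ means that $\theta$ is close to a nearly stationary point [2]. If $\nabla F$ is $\rho$-Lipschitz, then $|\nabla F(\theta)|\le\frac32|\mathcal G(\theta)|$.

Put $X(\theta)=\theta-\hat\theta$. Weak convexity gives $\langle z-z',y-y'\rangle\ge-\rho|y-y'|^2$ for $z\in\partial F(y)$ and $z'\in\partial F(y')$. Applied at $\hat\theta$ and $\hat\theta'$, this shows that $X$ is $1$-Lipschitz. Applied at $\theta_k$ and $\hat\theta_k$, it gives
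$$\langle\bar g_k,X_k\rangle\ge\rho|X_k|^2=\frac{|\mathcal G(\theta_k)|^2}{4\rho},\qquad\text{and hence}\qquad|X_k|\le\frac G\rho.\tag{4.6}$$

**Theorem 4.3.** Let Assumption 2.1 hold. For every $\eta>0$ and $p\in(0,1)$ there are $A,\gamma_0>0$, depending only on $\eta$, $p$ and the data, such that for $\gamma\le\gamma_0$, with probability at least $1-p$,
$$\min_{0\le k\le\ell/\gamma}|\mathcal G(\theta_k)|\le A\,\ell^{-1/4}.$$

*Proof.* Let $A\ge1$, and put $\Pi=A^2/(4\rho\sqrt\ell)$ and $T=\lceil13r_0/(\gamma\Pi)\rceil$. For small $\gamma$ we have $\Pi\le1$ and $T\le\ell/\gamma$.

By (2.1), the martingale $\sum_k\langle\xi_k,\Delta_{k-1}\rangle$ has variance at most $\eta G^2r_0^2$. Summing (3.2) and applying Doob's inequality, we find that with probability at least $1-p/2$,
$$E_j+\sum_{k=0}^j\frac{d_kK_k}{r_{k+1}}\le B:=\frac{C_1}\Pi\qquad(j\le T).\tag{4.7}$$
Here $C_1$ does not depend on $A$.

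Apply Lemma 3.3 with $\delta=\gamma^{1/4}$, $B_R=B$ and $D_R=G/\rho$. Then $e_R\le C\gamma^{1/3}$. For small $\gamma$, the coefficient $Ce_R$ in (3.7) is therefore at most $\min\{R,\Pi/2\}$.

Suppose that both good events occur and the conclusion fails. By (4.6), $\langle\bar g_k,X_k\rangle>\Pi$ for all $k\le T$. Let $I_R$ be the part of $[0,T]$ in stage $R$. Then (3.7) gives $s(I_R)\le6R/\Pi$. These bounds sum to at most $12r_0/\Pi<\gamma T$, so $r_T\le\delta$.

Every stage with $2\delta\le R\le r_0/2$ is thus completed before time $T$. Since $d_k\le2\gamma B\le\delta/2$, each such stage has $\sum_{I_R}d_k\ge R/2$. By Cauchy–Schwarz,
$$\sum_{I_R}\frac{d_kK_k}{r_{k+1}}\ge\frac1{4\gamma R}\sum_{I_R}d_k^2\ge\frac{R}{16\,s(I_R)}\ge\frac\Pi{96}.$$
For small $\gamma$ there are at least $\ell/4$ such stages. Hence (4.7) gives $\Pi^2\ell\le384C_1$, that is, $A^4\le6144\rho^2C_1$. This is false for large $A$. ∎

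## 5. Sharpness of the exponent

The rates in Theorem 4.1 are slow. For quadratics, we now show that this reflects the dynamics and not the proof. The obstruction is angular momentum, which the decay of $r_k$ does not affect.

**Theorem 5.1.** Let $f(\theta)=|\theta|^2$ on $\mathbb R^2$, with $c=1$ and $\theta_0=0$. For every $\eta>0$ there are $\sigma,c_1,\gamma_0>0$ with the following property. For each $\gamma\le\gamma_0$ there are history-dependent estimates $g_k$, satisfying Assumption 2.1 with $\rho=1$ and $G=1+\sigma$, such that
$$\mathbb P\Big(\liminf_{k\to\infty}f(\theta_k)\ge c_1\gamma^{1/4}\Big)\ge\frac12.$$

*Proof.* Here $r_0=F^*=1$, and $\nabla F(\theta)=\theta/F(\theta)$ is $1$-Lipschitz. Let $\wedge$ denote the planar determinant, and put $J_k=\theta_k\wedge v_k$. Since $\Delta_{k-1}$ is parallel to $v_{k-1}$, and $\bar g_k$ is parallel to $\theta_k$,
$$J_k=\beta J_{k-1}+\gamma\,\theta_k\wedge\xi_k.\tag{5.1}$$

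Fix $\Gamma$ with $\eta\Gamma^2/16\ge402\cdot400^2$. Let $\tau$ be the first index with $|J_\tau|\ge\Gamma\sqrt\gamma$. For $k\le\tau$, let $\xi_k$ be orthogonal to $\theta_k$, of length $\sigma$, with an independent fair sign. For $k>\tau$, let $\xi_k=0$. The constant $\sigma\ge16\Gamma$ is chosen below.

Let $\Omega$ be the event in the proof of Theorem 4.1 for $p=1/4$, $\kappa=2$ and $\nu=1/2$. Then $a=1/2$, and $\delta$ is a constant multiple of $\sqrt\gamma$. Put $N=\lceil1/\gamma\rceil$. Below, $C$ and $c'$ denote positive constants independent of $\gamma$, and $\gamma$ is small.

**Step 1: The noise creates angular momentum.** Let $\tau'$ be the largest $k\le\min\{\tau,N\}$ such that $|\theta_i|\le\gamma^{-1/4}$ for all $i\le k$. The event $\{k\le\tau'\}$ belongs to $\mathcal F_k$, and on it
$$\mathbb E[J_k^2\mid\mathcal F_k]=\beta^2J_{k-1}^2+\gamma^2\sigma^2|\theta_k|^2.$$
Summing, and using $|J_{\tau'}|\le2\Gamma\sqrt\gamma$, gives $\mathbb E\,\gamma\sum_{k\le\tau'}|\theta_k|^2\le8\Gamma^2/\sigma^2$. So with probability at least $7/8$,
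$$\gamma\sum_{k\le\tau'}|\theta_k|^2\le\tfrac14.\tag{5.2}$$
By (2.1) and Doob's inequality, with probability at least $7/8$,
$$\sup_j\Big|\sum_{k\le j}\langle\xi_k,v_{k-1}\rangle\mathbf 1\{r_k\ge\tfrac12\}\Big|\le\frac{3\sigma}{\sqrt\eta}.\tag{5.3}$$
We work on the intersection of these two events with $\Omega$, which has probability at least $1/2$. On it, $|\theta_k|$ and $E_k$ are bounded by a constant, so $\tau'=\min\{\tau,N\}$.

For $X(\theta)=\theta$, inequality (3.8) is an equality, and $\langle\xi_k,\theta_k\rangle=0$. Summing it gives
$$1-r_{j+1}=\gamma\sum_{k\le j}\frac{|\theta_k|^2}{F(\theta_k)}-W_j-\gamma\sum_{k<j}W_k.$$
If $r_j\ge1/2$, then $|W_k|\le C\sqrt\gamma$ for $k\le j$. Induction and (5.2) therefore give $r_{\tau'+1}\ge1/2$.

Suppose that $\tau>N$. Then $\sum_{k\le N}|v_k|^2\le1/(2\eta)$. Since $P_k\le|\theta_k|^2/2$, also $\gamma\sum_{k\le N}E_k\le1$. So $E_j\le2$ for some $j\in[N/2,N]$. As $|g_k|\ge\sigma$ for $k\le N$, inequalities (3.5) and (5.3) give
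$$\frac{\sigma^2}2\le\frac5\eta+1+\frac{6\sigma}{\sqrt\eta}.$$
Choose $\sigma$ so large that this is false. Then $\tau\le N$ and $r_{\tau+1}\ge1/2$.

**Step 2: Angular momentum forces a collapse.** By (5.1),
$$|\theta_k||v_k|\ge|J_k|\ge\tfrac14\Gamma\sqrt\gamma\qquad(\tau\le k\le\tau+N).\tag{5.4}$$
We have $|\theta_k|^2\le H(E_k)$ and $|v_k|^2\le\gamma E_k/(\eta r_{k+1})$. Thus $E_k^2(2+E_k)\ge\eta\Gamma^2r_{k+1}/16$. The choice of $\Gamma$ gives $E_k\ge400\sqrt{r_{k+1}}$ on this interval.

Apply (3.11), with $\underline E=400\sqrt R$, to the indices $k\in(\tau,\tau+N]$ with $r_k>\delta$. Their total duration in slow time is at most $0.06\sum_R\sqrt R<1/4$. So the first index $k_1$ with $r_{k_1}\le\delta$ satisfies $\tau<k_1\le\tau+N/4+1$.

**Step 3: The iterate stops away from the origin.** By (4.1) and $r_{k_1+1}\ge\delta/q^2$,
$$|v_{k_1}|\le C\gamma^{3/8},\qquad|\theta_k|\le C\gamma^{1/8}\quad(k\ge k_1).$$
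For $0\le t\le N/2$, use (5.4) and $|g_k|\le|\theta_k|$ to obtain
$$c'\gamma^{3/8}\le|v_{k_1+t}|\le C\gamma^{3/8}(1+t\gamma^{3/4}).$$
Consequently,
$$|\theta_{k_1+t}|\ge\frac{c'\gamma^{1/8}}{1+t\gamma^{3/4}},\qquad r_{k_1+t}\le C\sqrt\gamma\,e^{-c't\gamma^{3/4}}.$$

Put $k_2=k_1+\lfloor N/2\rfloor$. Since $|\Delta_k|=d_k/|v_k|$, the path from time $k_1+t$ to time $k_2$ has length at most $C\gamma^{1/8}e^{-c't\gamma^{3/4}}$. Take $t=\lceil x\gamma^{-3/4}\rceil$ with $x$ a large constant. This gives
$$|\theta_{k_2}|\ge c'\gamma^{1/8},\qquad r_{k_2}\le\exp(-c'\gamma^{-1/4}).$$

After time $k_2$, as long as $|\theta_k|\ge|\theta_{k_2}|/2$, we have $|g_k|^2\ge c'\gamma^{1/4}$. By (3.4), the sum of $r_k$ over these indices is at most $C\gamma^{-9/4}r_{k_2}$. Because $|\Delta_k|\le2\eta Gr_k$, the distance traveled is $o(\gamma^{1/8})$. Hence $|\theta_k|\ge|\theta_{k_2}|/2$ for all $k\ge k_2$. ∎

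## 6. Convergence rates for small step sizes

The fast collapse of Section 5 is prevented by a step size that is only logarithmically small. The mechanical energy then follows $r_k$ linearly, and the exponents improve considerably.

**Theorem 6.1.** Let Assumption 2.1 and $V(\kappa,\nu)$ hold, with $\nu<1$. There are $c_0,C,\gamma_0>0$, depending only on the data, such that the following holds whenever $\gamma\le\gamma_0$ and $\sqrt\gamma\le\eta\le c_0/\ell$.

1. With probability at least $1-2\gamma$,
$$f(\theta_k)-f^*\le C\Big(r_k+(\gamma/\eta)^{\frac1{2-2\nu}}\Big)\qquad\text{for all }k.$$
2. Suppose also that $\nabla F$ is $\rho$-Lipschitz, and that the noise is persistent in the sense that $\mathbb E[|g_k|^2\mid\mathcal F_k]\ge\sigma^2>0$ for all $k$. Then there is $C_\sigma$, depending only on $\sigma$ and the data, such that with probability at least $1-4\gamma$,
$$f(\theta_k)-f^*\le C(\gamma/\eta)^{\frac1{2-2\nu}}\qquad\text{for all }k\ge\frac{C_\sigma\ell}{\eta\gamma}.$$

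*Proof.* **Step 1: The good event.** Take $c_0\le1$ small enough that $q\le2$. Apply Lemma 3.4 with $b=1$, $\Lambda=4$ and $\delta=(A\gamma/\eta)^{1/(2-2\nu)}$. Since $\eta\ell\le1$, we have $\epsilon_R\le2/\sqrt A$. Fix $A\ge1$ so that $C_\Lambda\epsilon_R\le a/8$.

For each level, apply Lemma 3.2 to
$$Z_k=-\frac{\sqrt{\ell/\eta}}R\,\Delta_{k-1}\mathbf 1\{r_{k-1}<2R\}.$$
By (2.1), $\sum_k|Z_k|^2\le4\ell$. Also $G|Z_k|\le4G^2\sqrt{c_0}\le1/2$ for small $c_0$. A union bound over the levels shows that, with probability at least $1-\gamma$,
$$-\sum_{k=m+1}^t\langle\xi_k,\Delta_{k-1}\rangle\le C\sqrt{\eta\ell}\;\bar r_m\qquad\text{for all }-1\le m<t.\tag{6.1}$$

**Step 2: A linear bound.** We claim that $E_k\le\bar r_k$ for all $k$, which gives (1). Put $\vartheta=1-F^*/(2r_0)\in[1/2,1)$. Then $E_{-1}\le\vartheta\bar r_{-1}$.

Suppose the claim holds for $k<t$. By (3.3), $E_t\le4\bar r_t$. Let $m<t$ be the last index with $E_m\le\vartheta\bar r_m$. On the part $I_R$ of $[m+2,t]$ in stage $R$, we have $E_{k-1}\ge R/2$. Thus $s(I_R)\le24/a$ by (3.11), and $\gamma\sum_{k=m+1}^tr_k\le C\bar r_m$.

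Summing (3.2) and using (6.1), we obtain
$$E_t\le E_m-(r_m-r_t)+C\sqrt{c_0}\;\bar r_m.$$
Choose $c_0$ so that $C\sqrt{c_0}\le1-\vartheta$. Then $E_t\le\bar r_m-r_m+r_t\le\bar r_t$, as claimed.

**Step 3: The time to reach the cutoff.** Since $\log(r_{k-1}/r_k)\ge2\eta|v_{k-1}|^2/q$,
$$\sum_k|v_{k-1}|^2\mathbf 1\{r_k>\delta\}\le\frac q{2\eta}\log\frac{r_0}\delta\le\frac{C\ell}\eta.$$
Apply Lemma 3.2 to $Z_k=-v_{k-1}\mathbf 1\{r_k>\delta\}/(2G^2)$, with $p=\gamma$. Together with (3.5) and Step 2, this shows that $r_T>\delta$ implies
$$\gamma\sum_{k\le T}|g_k|^2\le\frac{C\ell}\eta.$$
By Azuma's inequality, $\sum_{k\le T}|g_k|^2\ge\sigma^2T/2$ except on an event whose probability is exponentially small in $T$. For $T=\lceil C_\sigma\ell/(\eta\gamma)\rceil$ with $C_\sigma$ large, this probability is at most $\gamma$ and the two bounds are incompatible. Hence $r_T\le\delta$, and (2) follows. ∎

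**Corollary 6.2.** Let $f$ and the estimates $g_k$ satisfy the hypotheses of Theorem 6.1(2). Run (1.2) with
$$\eta=\frac1{\log^2T},\qquad\beta=1-\frac{\log^4T}T.$$
For all sufficiently large $T$, with probability at least $1-4\log^4T/T$,
$$\sup_{k\ge T}f(\theta_k)-f^*\le C\Big(\frac{\log^6T}T\Big)^{\frac1{2-2\nu}}.$$

*Proof.* For large $T$ we have $\ell\le\log T$, $\sqrt\gamma\le\eta\le c_0/\ell$ and $C_\sigma\ell/(\eta\gamma)\le T$. ∎

Up to logarithms, this is $T^{-1/2}$ for coercive convex objectives and $T^{-1}$ for PL objectives. The parameters involve no constant of the problem, although $C$ and the threshold on $T$ do.

Finally, we treat general non-convex objectives with tuned parameters.

**Theorem 6.3.** Let Assumption 2.1 hold, and fix $p\in(0,1)$. Take $\eta=\gamma=c_2/\sqrt T$, where $c_2^2=F^*/(8G^2r_0)$. For all large $T$, with probability at least $1-p$,
$$r_T\ge\frac{F^*}2\qquad\text{and}\qquad\frac1T\sum_{k=0}^{T-1}|\mathcal G(\theta_k)|^2\le\frac C{\sqrt T},$$
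where $C$ depends only on $p$ and the data.

*Proof.* Sum (3.2), and use $E_{-1}=r_0-F^*$ and $E_T\ge0$. This gives
$$r_T\ge F^*-2\eta\gamma G^2r_0(T+1)-\rho\eta r_0^2+\sum_{k\le T}\langle\xi_k,\Delta_{k-1}\rangle.$$
The first subtracted term tends to $F^*/4$ and the second to $0$. The sum has variance at most $\eta G^2r_0^2\to0$. So $r_T\ge F^*/2$ with probability at least $1-p/2$, and in that case $\gamma\sum_{k<T}|v_k|^2\le r_0/F^*$.

Now sum (3.8) with the field $X$ of Section 4.2. By (4.6),
$$\gamma\rho\sum_{k<T}|X_k|^2\le r_0+\frac{G^2}\rho+\gamma\sum_{k<T}\Big(\frac\rho2|X_k|^2+\frac{|v_k|^2}{2\rho}\Big)-\gamma\sum_{k<T}\langle\xi_k,X_k\rangle.$$
The last term has variance at most $c_2^2G^4/\rho^2$. By Chebyshev's inequality, $\gamma\sum_{k<T}|X_k|^2\le C$ outside a further event of probability $p/2$. ∎

This is the order obtained for the stochastic subgradient method in [2] and for its momentum version in [12].

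## 7. Discussion

Earlier analyses of energy-adaptive methods treat the collapse of the energy as a failure to be excluded. Under noise it cannot be excluded, and with momentum close to one it need not be. The quartic dissipation in AGEM removes mechanical energy as the energy variable decays. For weakly convex $F$ and bounded unbiased estimates, this gives an error guarantee at every base step size, once $\beta$ is close enough to $1$.

The results have the following limits.

- For fixed $\beta$, Theorem 4.1 gives an approximate solution only. Theorem 5.1 shows that this is unavoidable.
- We prove optimality of the exponent only for quadratics, and with history-dependent noise. Optimality of the other exponents in Section 2.1 is open.
- Theorem 4.3 concerns the best iterate, and its rate is only logarithmic. The rates of Section 4 are slower than those of tuned stochastic gradient descent; Section 6 recovers the latter up to logarithms.
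- The proofs use bounded gradient estimates and a single scalar energy. They do not cover heavy-tailed noise or the element-wise algorithm, in which coordinates can lose their energy at different times.
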